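\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Drift Estimation from a Single Observation and Fluctuation Bounds for Fractional SDEs with Coefficients Bounded Away from Zero and Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scalar equation $dX_t=\theta a(X_t)dt+b(X_t)dB_t$, where $B$ is a fractional Brownian motion with known Hurst parameter $H\in(1/2,1)$, and $a,b$ are known Lipschitz functions whose absolute values are bounded above and away from zero. Mishura, Ral'chenko, Seleznev and Shevchenko estimated $\theta$ from about $T^2$ observations on $[0,T]$. We prove that the single value $X_T$ is enough. A moment estimator has $L^p$ error at most $C_pT^{H-1}$ for all $T>0$ and $\theta\in\R$, where $C_p$ depends only on $p$, $H$ and the bounds on $|a|,|b|$. Over this class of coefficients the rate cannot be improved, even if the whole trajectory is observed. The proof rests on a fluctuation theorem that needs no ergodicity, periodicity or contraction. The variance of $X_T$ has the exact order $T^{2H}$, and for $\theta\ne0$ the passage times of distant levels in the direction of the drift satisfy a central limit theorem with a polynomial rate.
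\end{abstract}

\section*{Introduction}

Let $B$ be a fractional Brownian motion (fBm) with Hurst parameter $H\in(1/2,1)$, that is, a continuous centered Gaussian process with $B_0=0$ and $\E(B_t-B_s)^2=|t-s|^{2H}$. We consider the estimation of $\theta\in\R$ in the equation
\begin{equation}\label{sde}
X_t=X_0+\theta\int_0^ta(X_s)\,ds+\int_0^tb(X_s)\,dB_s .
\end{equation}
Its solution is not a Markov process, so the usual tools for the long-time analysis of diffusions do not apply.

Likelihood methods for continuous observations were developed in \cite{KLB,TV}; see \cite{ABP} for a recent survey. Much of the later work on nonlinear equations assumes a dissipative drift and relies on ergodicity. This applies to the least squares estimators of \cite{HNZ,NT} and to the local asymptotic normality proved in \cite{LNT}. Observations with a fixed step are treated in \cite{HR,PTV}, for coercive drifts and under an identifiability assumption on the stationary law.

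Mishura, Ral'chenko, Seleznev and Shevchenko \cite{MRSS} considered a different class, in which $a$ and $b$ are regular, bounded and bounded away from zero, but otherwise arbitrary. Here there is no stationary regime. From observations with step $1/T$ on $[0,T]$, $T=2^n$, they constructed estimators with error at most $T^{-\rho}$ up to logarithms, where $\rho=(1-H)\wedge(2\beta-1)$ and $\beta\in(1/2,H)$. Their method needs a vanishing step, since it freezes the coefficients between observations.

We show that in this class all observations but the last one can be discarded. The estimator that matches a fixed function of $X_T$ with its expectation has error $O(T^{H-1})$ in every $L^p$ (Theorem~\ref{main}). This bound holds for all $T>0$, is uniform in $\theta\in\R$, and does not involve the Lipschitz constants. It improves the exponent of \cite{MRSS} for $H<2/3$, and its order is minimax over the class (Proposition~\ref{lower}).

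The main work is a probabilistic result on the equation $dY_t=g(Y_t)dt+dB_t$ with an arbitrary Lipschitz drift $1\le g\le K$ (Theorem~\ref{fluct}). We prove that the passage time of a distant level $x$ has fluctuations of exact order $x^H$ and is asymptotically normal. Adding a small constant $\delta\ge x^{-1/2}$ to $g$ decreases its mean by an amount of exact order $\delta x$. All constants depend only on $H$ and $K$. For the Wiener process such facts come from the independence of successive crossing times. For fractional noise, the concentration inequalities of \cite{Sau,Var} are suited to long times when the drift is contractive, while for a general Lipschitz drift the Gronwall estimate grows exponentially in time. We know of no earlier bound of the right order in the present generality.

The proof replaces the Markov property by the preservation of order and the stationarity of the noise. A displacement of the solution can be traded for a delay. Given the past, a delay changes the law of the future noise only slightly, and this change in turn causes displacements. We obtain a closed inequality for the effect of a displacement, and a law of large numbers makes it a contraction.

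Several ingredients have antecedents. The splitting of an fBm into its past and an innovation is used as in \cite{Hai}, and identity \eqref{kolm} is a simple case of the path-dependent equations of \cite{VZ}. The use of order and of occasional delays to bring extreme speeds together is inspired by \cite{BHT}. Bounding the response to a constant perturbation one time block at a time recalls Wegner's estimate \cite{Weg}. The final reduction to the first Wiener chaos follows the principle of \cite{Taq}.

Section~\ref{sec:prelim} collects facts on the conditional law of an fBm and on monotone functionals. Section~\ref{sec:sol} contains the estimates for the solution. Section~\ref{sec:est} applies them to the estimation of $\theta$.

\section{Preliminaries}\label{sec:prelim}

Fix $H\in(1/2,1)$ and $K\ge2$, and put $\kappa=(1-H)/2$. Positive constants $C,c$ may vary between occurrences. They depend only on $H$, $K$ and the parameters shown in subscripts. We write $\norm{\cdot}_p$ for the $L^p$ norm of a random variable, $1\le p<\infty$.

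\subsection{Conditional law of fractional Brownian motion}

Let $W$ be a two-sided Wiener process, and let $\F_s$ be generated by its increments before time $s$. We use the representation \cite{MVN}
$$
B_t=c_H\int_\R\big((t-r)_+^{H-1/2}-(-r)_+^{H-1/2}\big)dW_r .
$$
For $t>0$ put $k(t)=c_H(H-1/2)t^{H-3/2}$ and
$$
Z_t=c_H\!\int_0^t(t-r)^{H-1/2}dW_r,\quad
\eta_s(t)=\int_{-\infty}^sk(s+t-r)\,dW_r,\quad
\eta^0_s(t)=\int_0^sk(s+t-r)\,dW_r .
$$
The driving path is denoted by $\omega$. The symbols $\Prob,\E$ mean that $\omega=B$. For a locally integrable $h$, the symbols $\Prob_h,\E_h$ mean that $\omega_t=Z_t+\int_0^th(r)dr$, $t\ge0$.

Given $\F_s$, the path $\omega_{s+\cdot}-\omega_s$ has the law $\Prob_{\eta_s}$ under $\Prob$. Under $\Prob_h$ it has the law $\Prob_{h_s}$, where
$$
h_s=h(s+\cdot)+\eta_s^0 .
$$
By the strong Markov property of $W$, the same holds at finite stopping times.

For $h\in C^\infty(0,\infty)$ vanishing at infinity, let $h^*(t)=\sup_{r\ge t}|h'(r)|$ and
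$$
\norm h=\int_0^\infty(t\wedge t^\kappa)h^*(t)\,dt,\qquad [h]=\int_0^\infty(t\wedge1)h^*(t)\,dt\le\norm h .
$$
We call $h$ a \emph{tilt} if $\norm h<\infty$. We call a measurable function $h$ \emph{$\lambda$-tame} if $\int_0^1|h|\le\lambda$ and $|h(t)|\le\lambda/(t\wedge1)$ for all $t>0$. Every tilt $h$ is $[h]$-tame and satisfies $\int_0^t|h|\le C\norm h(1+t)^{1-\kappa}$.

\begin{lemma}\label{past}
There are random variables $\xi_j$, obtained from one another by integer shifts of $W$ and having all exponential moments, such that $\norm{\eta_s}+\norm{\eta^0_s}\le\xi_j$ for $s\in[j,j+1]$, $j\ge0$. Moreover, for $i\ge1$,
$$
\Big\lVert\sup_{[i,i+1]}|\eta_0|\Big\rVert_p\le C_pi^{H-1},\qquad
\Big\lVert\sup_{[i,i+1]}|\eta^0_1|\Big\rVert_p\le C_pi^{H-3/2}.
$$
\end{lemma}

\begin{proof}
Integration by parts gives $\eta_s'(t)=\int_0^\infty k''(t+r)(W_{s-r}-W_s)dr$. The same formula holds for $\eta^0_s$ with $W_{(s-r)\vee0}$ in place of $W_{s-r}$. The variable
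$$
\tilde\xi_j=\sup_{s\in[j,j+1],\,r>0}\frac{|W_{s-r}-W_s|}{r^{(1-\kappa)/2}+r^{(1+\kappa)/2}}
$$
is finite, so it has Gaussian tails by Fernique's theorem. Both derivatives are bounded by $C\tilde\xi_jt^{H-2}(t^{-\kappa/2}+t^{\kappa/2})$. This function is decreasing and integrable against $t\wedge t^\kappa$, so we can take $\xi_j=C\tilde\xi_j$. The last two bounds follow from $\sup_{[i,i+1]}|h|\le|h(i)|+\int_i^{i+1}|h'|$ and the It\^o isometry.
\end{proof}

It follows that, for every tilt $h$ and $s\ge0$,
\begin{equation}\label{weight}
\big\lVert e^{\norm{h_s}}\big\rVert_p\le C_p\exp\Big\{\int_s^\infty(t\wedge t^\kappa)h^*(t)\,dt\Big\}\le C_pe^{\norm h},
\qquad [h_s]\le[h]+\xi_{\lfloor s\rfloor}.
\end{equation}

\subsection{Estimates for monotone functionals}

Let $\HH$ be the space of functions $v=k*\phi$ with $\phi\in L^2(0,\infty)$, normed by $|v|_\HH=\norm\phi_{L^2}$. Put $\zeta(v)=\int\phi\,dW$. By the Cameron--Martin formula, adding $\int_0^\cdot v$ to $\omega$ amounts to weighting by $\exp\{\zeta(v)-|v|_\HH^2/2\}$, both under $\Prob$ and under $\Prob_h$. In particular, for every event $E$,
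\begin{equation}\label{CM}
\Prob_{h+v}(E)\le e^{|v|_\HH^2/2}\,\Prob_h(E)^{1/2},
\end{equation}
and likewise for $\Prob$.

For $v\in L^2(0,\infty)$ extended by zero, $|v|^2_\HH=c\int|\hat v(x)|^2|x|^{2H-1}dx$. Thus $\HH$ contains the $C^1$ functions on a compact interval, extended by zero, and $|\ind_{[s,t]}|_\HH=c(t-s)^{1-H}$.

A functional $F(\omega)$ is called \em{increasing}\em{} if it does not decrease when a nondecreasing function is added to $\omega$. Suppose that such an $F$ has all moments under $\Prob$ or $\Prob_h$. Let $\Psi(w)$ be the corresponding expectation of $F(\omega+\int_0^\cdot w)$. Then $\Psi$ is smooth on $\HH$, and the directional derivative $\partial_v\Psi(0)$ is the expectation of $F\zeta(v)$.

\begin{lemma}\label{mono}
Let $v,w\in\HH$ and $v\ge0$. Then
\begin{enumerate}[\rm(a)]
\item $|\partial_w\Psi(0)|\le\partial_v\Psi(0)$ if $|w|\le v$;
\item $0\le\partial_v\Psi(0)\le e^{|v|_\HH^2/2}\big(\Psi(v)-\Psi(-v)\big)$;
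\item $|\partial_w\partial_v\Psi(0)|\le e^{|w|_\HH^2/2}\big(\partial_v\Psi(w)+\partial_v\Psi(-w)\big)$;
\item $\partial_v\Psi(w)^2\le e^{|w|_\HH^2}\,\partial_v\Psi(0)\,\partial_v\Psi(2w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $v\pm w\ge0$. For the other parts, let $G=r^{-1}(F(\omega+r\int_0^\cdot v)-F(\omega))\ge0$. The expectation of $G(\omega+x\int_0^\cdot w)$ is
$$
\gamma(x)=e^{-x^2|w|_\HH^2/2}\,\E\big[Ge^{x\zeta(w)}\big].
$$
Since $\cosh\ge1$ and $|\zeta|\le2\cosh\zeta$, we have
$$
\gamma(0)\le e^{|w|^2_\HH/2}\int_{-1}^1\gamma(x)dx,\qquad |\gamma'(0)|\le e^{|w|^2_\HH/2}\big(\gamma(1)+\gamma(-1)\big).
$$
The Cauchy--Schwarz inequality gives $\gamma(1)^2\le e^{|w|_\HH^2}\gamma(0)\gamma(2)$. It remains to let $r\downarrow0$, taking $w=v$ for (b).
\end{proof}

\section{Estimates for the solution of an equation with positive drift}\label{sec:sol}

Let $\G$ be the set of Lipschitz functions $g:\R\to[1,K]$, with no bound on the Lipschitz constant. For $g\in\G$ and $\eps\in(0,1]$, let $Y_t(s,y)$, $t\ge s$, solve
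$$
Y_t=y+\int_s^tg(Y_r)\,dr+\eps(\omega_t-\omega_s).
$$
We call it the particle started from $y$ at time $s$. By the comparison principle, it is increasing in $y$, in $g$ and in $\omega$. Also,
\begin{equation}\label{speed}
t-s\le Y_t(s,y)-y-\eps(\omega_t-\omega_s)\le K(t-s).
\end{equation}
Put
$$
\tau(s,y,z)=\inf\{t\ge s:Y_t(s,y)\ge z\},\qquad\tau_x=\tau(0,0,x),\qquad\bar\tau(y,z)=\E\tau(0,y,z).
$$
The class $\G$ is invariant under translations and dilations of the argument. By self-similarity, under $\Prob$,
\begin{equation}\label{scale}
\tau_{Lx}\text{ for the pair }(g,\eps)\quad\text{has the law of}\quad L\tau_x\text{ for the pair }\big(g(L\,\cdot),\eps L^{H-1}\big).
\end{equation}

If $h$ is a tilt and $t\ge C(1+x+\norm h^{1/\kappa})$, then $\Prob_h(Y_t(0,0)<x)\le2\exp(-ct^{2-2H})$ by \eqref{speed}. Hence, under $\Prob_h$,
\begin{equation}\label{crude}
\norm{\tau_x}_p\le\Big\lVert\int_0^\infty\ind\{Y_t(0,0)<x\}\,dt\Big\rVert_p\le C_p\big(1+x+\norm h^{1/\kappa}\big).
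\end{equation}
Under $\Prob$ the same holds with the bound $C_p(1+x)$.

\subsection{A uniform law of large numbers}

We first compare the conditional laws $\Prob_h$ with $\Prob$.

\begin{lemma}\label{transfer}
Fix $x,\lambda,\rho>0$. There is $q=q_{x,\lambda,\rho}\in(0,1)$ such that the following hold as $\eps\to0$, uniformly in $g\in\G$ and $\lambda$-tame $h$.
\begin{enumerate}[\rm(a)]
\item If $\Prob(\alpha\le\tau_x\le\beta)\to1$ uniformly in $g$, where $\alpha,\beta$ may depend on $(g,\eps)$, then $\Prob_h(\alpha-\rho\le\tau_x\le\beta+\rho)\to1$.
\item If $\mu$ is a median of $\tau_x$ under $\Prob$, then eventually $\Prob_h(\tau_x\le\mu+\rho)\ge q$ and $\Prob_h(\tau_x\ge\mu-\rho)\ge q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Increase $\lambda$ so that $\eta_0$ is $\lambda$-tame with probability at least $3/4$. Let $r=(\rho\wedge x)/(4K)$ and
$$
\tau^-=\tau(r,2Kr,x)\wedge2x,\qquad\tau^+=\tau(r,0,x)\wedge2x .
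$$
Under $\Prob$ and under $\Prob_h$, the path $\eps\omega$ tends to zero locally uniformly in probability. By \eqref{speed}, with probability tending to one,
\begin{equation}\label{sandwich}
\tau^-\le\tau_x\le\tau^+<2x .
\end{equation}
Under $\Prob$, for the same reason, $\tau^-\ge\tau(r-3Kr,0,x)$ with probability tending to one. Stationarity of the increments of $B$ now gives, uniformly in $t$,
\begin{equation}\label{stat}
\Prob(\tau^+\le t+\rho)\ge\Prob(\tau_x\le t),\qquad\Prob(\tau^-\ge t-\rho)\ge\Prob(\tau_x\ge t)-o(1).
\end{equation}

Let $E$ be an event given by a one-sided inequality for $\tau^+$ or $\tau^-$. It is monotone and depends only on the increments of $\omega$ on $[r,2x]$. On this interval two $\lambda$-tame functions $h,\tilde h$ differ by at most $2\lambda/(r\wedge1)$. Monotonicity and \eqref{CM}, with $v$ a multiple of $\ind_{[r,2x]}$, give $\Prob_h(E)\le C_{x,\lambda,\rho}\Prob_{\tilde h}(E)^{1/2}$. Taking one of the two functions equal to $\eta_0$ and averaging, we get
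$$
\Prob_h(E)\le C_{x,\lambda,\rho}\Prob(E)^{1/2},\qquad\Prob(E)\le\tfrac14+C_{x,\lambda,\rho}\Prob_h(E)^{1/2}.
$$
Together with \eqref{sandwich} and \eqref{stat}, the first inequality proves (a) and the second proves (b).
\end{proof}

\begin{theorem}\label{lln}
Fix $x,\lambda>0$. As $\eps\to0$,
$$
\tau(0,y,y+x)-\bar\tau(y,y+x)\to0\quad\text{in $\Prob_h$-probability},
$$
uniformly in $g\in\G$, $y\in\R$ and $\lambda$-tame $h$.
\end{theorem}

\begin{proof}
Call $\gamma'>0$ admissible if there are intervals $J_{g,\eps}$ of length $\gamma'$ with $\inf_g\Prob(\tau_1\in J_{g,\eps})\to1$ as $\eps\to0$. Let $\gamma$ be the infimum of the admissible numbers. By \eqref{speed}, $\gamma\le1$. In view of \eqref{scale}, \eqref{crude} and Lemma~\ref{transfer}(a), it suffices to show that $\gamma=0$. Suppose that $\gamma>0$.

\emph{Decomposition of a long passage.} Under $\Prob$, put
$$
m_i=\E[\tau_{i+1}-\tau_i\mid\F_{\tau_i}]=\E_{\eta_{\tau_i}}\tau(0,i,i+1),\qquad i=0,1,\dots
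$$
We have $\tau_n\le2n$ with probability tending to one. The interval $[j,j+1]$ contains at most $K+1+\operatorname{osc}_{[j,j+1]}B$ of the times $\tau_i$. So on this event, for every nondecreasing $\Phi\ge0$,
$$
\sum_{i<n}\Phi(\norm{\eta_{\tau_i}})\le\sum_{j=0}^{2n}\big(K+1+\operatorname{osc}_{[j,j+1]}B\big)\Phi(\xi_j).
$$
The right side does not depend on $(g,\eps)$, and the ergodic theorem applies to it. Together with \eqref{crude}, this has two consequences, both uniform in $(g,\eps)$.

First, there is a function $\psi(\lambda)\to0$, $\lambda\to\infty$, such that for each $\lambda$, with probability tending to one,
\begin{equation}\label{bad}
\sum_{i<n}(1+m_i)\ind\{\norm{\eta_{\tau_i}}>\lambda\}\le\psi(\lambda)n .
\end{equation}
Second, the conditional variances of the martingale $\tau_n-\sum_{i<n}m_i$ add up to $O(n)$ in probability. Hence this martingale is $o(n)$ in probability.

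\emph{Conditional means.} Choose the parameters in the following order. Take $\lambda$ with $\psi(\lambda)\le\gamma/20$. Put $\rho=\gamma/10$, $q=q_{1,\lambda,\rho}$ and $\rho'=q\gamma/100$. Take $\lambda'\ge\lambda$ with $\psi(\lambda')\le\rho'$.

The number $\gamma+\rho'$ is admissible. By Lemma~\ref{transfer}(a) with $(\lambda',\rho')$ and by \eqref{crude}, we can fix a small $\eps$ with the following property. For every $g$ and $i$ there is an interval $[\alpha_i,\beta_i]$ of length $\gamma+3\rho'$, containing a $\Prob$-median $\mu_i\in[0,2]$ of $\tau(0,i,i+1)$, such that
$$
\E_h\operatorname{dist}\big(\tau(0,i,i+1),[\alpha_i,\beta_i]\big)\le\rho'\qquad\text{for }\norm h\le\lambda'.
$$
We also take $\eps$ so small that Lemma~\ref{transfer}(b) applies with $(\lambda,\rho)$. Put
$$
\alpha_i'=\alpha_i+q(\mu_i-\alpha_i)\le2,\qquad\beta_i'=\beta_i-q(\beta_i-\mu_i)\ge0 .
$$
Separating the positive and negative parts of $\tau(0,i,i+1)-\alpha_i$ and of $\beta_i-\tau(0,i,i+1)$, we obtain
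\begin{align*}
\alpha_i-\rho'&\le m_i\le\beta_i+\rho'&&\text{if }\norm{\eta_{\tau_i}}\le\lambda',\\
\alpha'_i-\rho'-q\rho&\le m_i\le\beta'_i+\rho'+q\rho&&\text{if }\norm{\eta_{\tau_i}}\le\lambda .
\end{align*}

\emph{Contraction.} By \eqref{bad}, with probability tending to one,
$$
\sum_{i<n}\alpha_i'-dn\le\sum_{i<n}m_i\le\sum_{i<n}\beta'_i+dn,\qquad d=\rho'+q\rho+2q\psi(\lambda)+2\psi(\lambda').
$$
Here $d\le3\rho'+q\gamma/5$. The length of this deterministic interval, divided by $n$, is
$$
(1-q)(\gamma+3\rho')+2d\le\gamma-0.51\,q\gamma .
$$
Since $\tau_{\lfloor L\rfloor}\le\tau_L\le\tau_{\lfloor L\rfloor+1}$, the ratio $\tau_L/L$ lies in a deterministic interval of length $\gamma-q\gamma/2$ with probability tending to one as $L\to\infty$, uniformly in $g$. By \eqref{scale}, the number $\gamma-q\gamma/2$ is admissible, which is a contradiction.
\end{proof}

\begin{corollary}\label{close}
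Fix $\lambda$. Let two particles start from the same point at time $0$ and be driven by $Z+\int h$ and $Z+\int\tilde h$. As $\eps\to0$, their distance at time $1$ tends to zero in probability, uniformly in $g$, in the starting point and in $\lambda$-tame $h,\tilde h$.
\end{corollary}

\begin{proof}
Let $y$ be the starting point and $\rho>0$. By Theorem~\ref{lln}, the particles reach each level $y+i\rho$, $1\le i\le2K/\rho$, at times differing by $o(1)$ in probability. Suppose that their distance at time $1$ exceeds $3\rho$ and that both noise terms are sufficiently small on $[0,1]$. Then one of these levels separates the particles with margin $\rho$ on both sides. By \eqref{speed}, the leading particle reaches it before time $1-\rho/(2K)$, and the other one after time $1$. This has vanishing probability.
\end{proof}

\subsection{Dependence on the initial point and on the past}

Fix a level $z$ and a duration $T\in(0,\infty]$. It is convenient to replace the passage time by the time spent below $z$. Define
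$$
\Theta_t(y)=\int_t^{t+T}\ind\{Y_r(t,y)<z\}\,dr,\qquad U_t(y,h)=\E_h\Theta_t(y),\qquad u=U_0 .
$$
The functional $-\Theta_t(y)$ is increasing in $y$ and $\omega$. Conditioning on $\F_t$ gives
\begin{equation}\label{markov}
U_t(y,h)=\E_hu(y,h_t),\qquad\big|u(y,h)-\E_hu(Y_t(0,y),h_t)\big|\le t .
\end{equation}
Write $\ind_s=\ind_{[s,s+1]}$, and let $\partial_v$ act on the argument $h$.

\begin{theorem}\label{key}
There is $\eps\in(0,1]$, depending only on $H$ and $K$, such that for all $g\in\G$, $z\in\R$, $T\in(0,\infty]$ and all tilts $h$,
\begin{align}
0\le u(y,h)-u(y',h)&\le C(1+y'-y)\,e^{\norm h},&&y\le y',\label{k1}\\
|\partial_{\ind_s}U_t(y,h+\beta\ind_s)|&\le Ce^{\norm h},&&0\le t\le s,\ \beta\in\R,\label{k2}\\
|U_t(y,h)-u(y,h)|&\le C(1+t)^{1-\kappa}e^{2\norm h},&&t\ge0.\label{k3}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{crude} and dominated convergence, we may assume that $T<\infty$. We will choose $\ell\in(0,1/2]$ first and $\eps$ afterwards. Until then, the constants depend on neither.

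Let $A\le T/\ell$ be the least number such that
$$
\Delta(y,h):=u(y,h)-u(y+\ell,h)\le A\ell e^{\norm h}
$$
for all $y$ and all tilts $h$. Then
\begin{equation}\label{A}
0\le u(y,h)-u(y',h)\le A(\ell+y'-y)e^{\norm h},\qquad y\le y'.
\end{equation}
Our aim is the inequality $A\le C/\ell+A/2$.

\emph{Step 1. Effect of a perturbation on one time block.} Let $Y^\pm$ be the values of $Y_{s+1}(t,y)$ for the paths $Z+\int(h+(\beta\pm1)\ind_s)$. Then $0\le Y^+-Y^-\le K+2$. The two particles coincide up to time $s$, remain ordered, and are driven by the same increments after time $s+1$. Therefore
$$
U_t\big(y,h+(\beta-1)\ind_s\big)-U_t\big(y,h+(\beta+1)\ind_s\big)\le1+\E\big[u(Y^-,h_{s+1})-u(Y^+,h_{s+1})\big].
$$
By Lemma~\ref{mono}(b), \eqref{A} and \eqref{weight},
\begin{equation}\label{block}
|\partial_{\ind_s}U_t(y,h+\beta\ind_s)|\le C\big(1+A\ell+A\norm{Y^+-Y^-}_2\big)e^{\norm h}.
\end{equation}

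\emph{Step 2. Effect of a delay.} Let $t\ge1$. The value $U_t(y,h)$ depends only on the restriction of $h$ to $[t,t+T]$. Since $\Theta_t$ is bounded, its derivatives of each order in $C^1[t,t+T]$ are bounded. We have $U_{t+r}(y,h)=\E U_t(y,h_r)$, and
$$
h_r=h+W_rk+rh'+O(r^{3/2})\quad\text{in }L^p\big(\Omega;C^1[t,t+T]\big).
$$
Taylor's formula, whose remainder is locally uniform in $t$, shows that $U_t$ is locally Lipschitz in $t\ge1$, with right derivative
\begin{equation}\label{kolm}
\frac{d}{dt}U_t=\partial_{h'}U_t+\frac12\,\partial_k^2U_t .
\end{equation}

The kernel $k$ is not integrable at infinity, so we split it into scales. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. For $j\ge0$ put
$$
k_j=k\,\chi(2^{-j}\,\cdot),\qquad v_j=k_j-k_{j+1},\qquad w_j=2^{j/2}(k_j+k_{j+1}).
$$
Then $0\le v_j\le C2^{j(H-3/2)}\ind_{[0,2^{j+1}]}$. Also $w_j=2^{j(H-1)}w_0(2^{-j}\,\cdot)$ with $w_0,w_0'\in L^2$, which gives $|w_j|_\HH+\norm{w_j}\le C$. Since $k=k_0$ on $[1,\infty)$, telescoping yields the finite sum
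$$
\partial_k^2U_t=\sum_{j\ge0:\ 2^{j+1}\ge t}2^{-j/2}\,\partial_{w_j}\partial_{v_j}U_t .
$$

Suppose that $|\partial_{\ind_s}U_t(y,\tilde h)|\le R$ for all $s\ge t$ and all $\tilde h\in\{h,\,h\pm w_0,\,h\pm w_1,\dots\}$. By Lemma~\ref{mono}(a) and (c), the $j$th term of the sum is at most $CR2^{j(H-1)}$ in absolute value. By Lemma~\ref{mono}(a), $|\partial_{h'}U_t|\le R\sum_{i\ge0}h^*(t+i)$. Thus
\begin{equation}\label{delay}
\Big|\frac d{dt}U_t(y,h)\Big|\le CR\Big(t^{H-1}+\int_{t/2}^\infty h^*(r)\,dr\Big),\qquad t\ge1 .
\end{equation}

\emph{Step 3. Large tilts.} Put $N(t)=\int_0^t(r\wedge r^\kappa)h^*(r)dr$. At time $t$, the particles started from $y$ and $y+\ell$ are at distance at most $\ell+Kt$. By \eqref{markov}, \eqref{A} and \eqref{weight}, there is $C_1\ge1$ such that
$$
\Delta(y,h)\le2t+C_1At\,e^{\norm h-N(t)},\qquad t\ge1 .
$$
If $e^{N(t)}\ge2C_1t/\ell$ for some $t\ge1$, then
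\begin{equation}\label{large}
\Delta(y,h)\le(1+A/2)\,\ell e^{\norm h}.
\end{equation}
Otherwise
$$
[h]\le N(1)+\sum_{j\ge0}2^{-j\kappa}N(2^{j+1})\le\lambda:=C\log(1/\ell),
$$
where we may assume that $\lambda\ge1$.

\emph{Step 4. Tilts with $[h]\le\lambda$.} In this step $o(1)$ refers to $\eps\to0$ with $\ell$ fixed, and is uniform in everything else.

Consider Step 1 with $\beta=0$ and with any of the tilts $h$, $h\pm w_j$. Conditionally on $\F_s$, Corollary~\ref{close} applies to $Y^\pm$, by the second inequality in \eqref{weight}. Since $Y^+-Y^-$ is bounded, $\norm{Y^+-Y^-}_2\le\ell$ for small $\eps$. So \eqref{block} and \eqref{delay} give, for all $y_1\in\R$,
\begin{equation}\label{smalldelay}
\Big|\frac d{dt}U_t(y_1,h)\Big|\le C\lambda(1+A\ell)e^{\norm h},\qquad t\ge1 .
\end{equation}

Now we trade the displacement $\ell$ for a delay. Let
$$
y_1=y+3K,\qquad t_1=\bar\tau(y+\ell,y_1)-\ell,\qquad t_2=\bar\tau(y,y_1)+\ell .
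$$
Under $\Prob$, the particle started from $y$ at time $-2\ell$ is ahead of $y+\ell$ at time $0$ with probability $1-o(1)$. By stationarity and \eqref{crude}, $\bar\tau(y,y_1)\le\bar\tau(y+\ell,y_1)+2\ell+o(1)$. Hence $1\le t_1\le t_2\le t_1+5\ell\le C$ for small $\eps$.

By Theorem~\ref{lln} and \eqref{speed}, with $\Prob_h$-probability $1-o(1)$,
$$
Y_{t_1}(0,y+\ell)\le y_1\le Y_{t_2}(0,y).
$$
The distances of these two positions from $y_1$ are bounded in $L^4$ when $\eps\lambda\le1$. We apply \eqref{markov}, using monotonicity when the relevant inequality holds, and \eqref{A}, \eqref{weight} and H\"older's inequality when it fails. This gives
\begin{align*}
u(y,h)&\le U_{t_2}(y_1,h)+C+o(1)Ae^{\norm h},\\
u(y+\ell,h)&\ge U_{t_1}(y_1,h)-C-o(1)Ae^{\norm h}.
\end{align*}
By \eqref{smalldelay},
$$
\Delta(y,h)\le C+\big(C_2\lambda\ell(1+A\ell)+o(1)A\big)e^{\norm h}.
$$
Since $\ell\log(1/\ell)\to0$, we can fix $\ell$ with $C_2\lambda\ell\le1/4$. We then fix $\eps$ so small that the preceding estimates hold and the term $o(1)$ is at most $\ell/4$. It follows that $\Delta(y,h)\le(C/\ell+A/2)\ell e^{\norm h}$.

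\emph{Step 5. Conclusion.} Step 4 and \eqref{large} give $A\le C/\ell+A/2$. As $A$ is finite and $\ell$ depends only on $H$ and $K$, we conclude that $A\le C$. Now \eqref{k1} follows from \eqref{A}, and \eqref{k2} from \eqref{block}.

For $t\le1$, the bound \eqref{k3} follows from \eqref{markov}, \eqref{k1} and $\norm{Y_t(0,y)-y}_2\le C(1+\norm h)$. For $t\ge1$, estimate \eqref{delay} with $R=Ce^{\norm h}$ bounds the derivative of $U_t$ by $C(1+\norm h)e^{\norm h}t^{-\kappa}$. Integration gives \eqref{k3}.
\end{proof}

\subsection{Fluctuations of passage times and positions}

From now on the noise is $B$. When needed, the drift is shown as a superscript.

\begin{theorem}\label{fluct}
Let $\eps=1$. There is $x_0$, depending only on $H$ and $K$, such that the following hold for all $g\in\G$ and $x\ge x_0$.
\begin{enumerate}[\rm(a)]
\item $\norm{\tau_x-\E\tau_x}_p\le C_px^H$ and $\Var\tau_x\ge cx^{2H}$.
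\item If $\delta\ge x^{-1/2}$ and $g+\delta\in\G$, then $c\delta x\le\E\tau_x^g-\E\tau_x^{g+\delta}\le C\delta x$.
\item The projection $G_x$ of $\tau_x$ on the first Wiener chaos satisfies $\norm{\tau_x-\E\tau_x-G_x}_2\le Cx^{H-c}$. The Kolmogorov distance between the law of $(\tau_x-\E\tau_x)/\sqrt{\Var\tau_x}$ and $N(0,1)$ is at most $Cx^{-c}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling, we may work with the $\eps$ of Theorem~\ref{key}. This changes the threshold for $\delta$ in (b) by a constant factor, which does not affect the argument.

Write $V\prec r$ if $\norm V_p\le C_{p,\alpha}x^\alpha r$ for all $p\ge1$ and $\alpha>0$. Call an event negligible if its probability is at most $C_nx^{-n}$ for every $n$. All variables below have moments of polynomial growth in $x$, so negligible events may be discarded. Let
$$
S=1+\sup\{t-s:\ -x\le s\le3x,\ t\ge s,\ |B_t-B_s|\ge(t-s)/2\}.
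$$
Gaussian tail bounds on dyadic ranges of $t-s$ give $\Prob(S>r)\le Cx\exp(-cr^{2-2H})$, so $S\prec1$. By \eqref{speed}, every particle present at a time $s\in[-x,3x]$ satisfies
\begin{equation}\label{ballistic}
(t-s)/2<Y_t-Y_s<2K(t-s),\qquad t\ge s+S .
\end{equation}
Put $Y_t=Y_t(0,0)$ and $\Theta^T=\int_0^T\ind\{Y_t<x\}dt$. Outside a negligible event, $\tau_x\le2x$ and $\tau_x\le\Theta^T\le\tau_x+S$ for $T\in[2x,\infty]$. Hence $\Theta^T-\tau_x\prec1$, and it suffices to prove (a) and (b) for any such $\Theta^T$.

\emph{Upper bounds.} Let $T=\lceil2x\rceil$. We use \eqref{k3} to pass from $u$ to $U_1$, and then \eqref{k2} and Lemma~\ref{mono}(a) along the segment from $h$ to $\tilde h$. Together with \eqref{k1}, this shows that for every duration not exceeding $T$,
\begin{equation}\label{lip}
|u(y,h)-u(\tilde y,\tilde h)|\le Ce^{2\norm h+2\norm{\tilde h}}\Big(1+|y-\tilde y|+\sum_{i=1}^{T}\sup_{[i,i+1]}|h-\tilde h|\Big).
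\end{equation}
For $j=0,\dots,T$ we have
$$
M_j:=\E[\Theta^T\mid\F_j]=\int_0^j\ind\{Y_t<x\}\,dt+u(Y_j,\eta_j),
$$
where $u$ has level $x$ and duration $T-j$.

For $j\ge1$, resample the increments of $W$ on $[j-1,j]$ and mark the new variables by a tilde. Then $\norm{M_j-M_{j-1}}_p\le\norm{M_j-\tilde M_j}_p$. The integral changes by at most $1$, we have $\norm{Y_j-\tilde Y_j}_p\le C_p$, and $\eta_j-\tilde\eta_j$ has the law of $\sqrt2\,\eta_1^0$. By \eqref{lip} and Lemma~\ref{past},
$$
\norm{M_j-M_{j-1}}_p\le C_p\sum_{i=1}^Ti^{H-3/2}\le C_pT^{H-1/2}.
$$
Resampling the increments before time $0$ gives $\norm{M_0-\E M_0}_p\le C_pT^H$ in the same way. Burkholder's inequality now yields the upper bound in (a).

Adding $\delta$ to $g$ on $[0,T]$ is the same as adding $(\delta/\eps)\ind_{[0,T]}$ to the tilt. Apply \eqref{k2} with $h=\eta_0$ to each drift $g+\delta'$, $0\le\delta'\le\delta$. It bounds the derivative of $\E\Theta^T$ in $\delta'$ by $Cx$, which proves the upper bound in (b).

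\emph{Lower bounds.} Let $u$ have level $x$ and infinite duration. Fix $\lambda_0$ with $\Prob(\norm{\eta_0}\le\lambda_0)\ge3/4$. We claim that there is a constant $D$ such that
\begin{equation}\label{gain}
u(y-D,h)-u(y,h)\ge1\qquad\text{for }y\le x,\ \norm h\le\lambda_0 .
\end{equation}
Take $D=2Kt$ with $t$ large. Under $\Prob_h$, the particle started from $y-D$ stays below $y$ during $[0,t]$ with probability at least $1/2$. Moreover, $\norm{(Y_t(0,y-D)-y)_+}_2\le\norm{\omega_t}_2\le Ct^{1-\kappa}$. Conditioning on $\F_t$ and using \eqref{k1} and then \eqref{k3}, we get
$$
u(y-D,h)\ge t/2+U_t(y,h)-Ct^{1-\kappa}\ge u(y,h)+t/2-Ct^{1-\kappa}.
$$
This proves \eqref{gain}.

Let $n=\lfloor x/(2K)\rfloor$ and $s\in\{0,\dots,n-1\}$. Let $\phi(\beta)$ be the expectation of $\Theta^\infty$ for the path $B-\beta\int_0^\cdot\ind_s$. For $\beta_0=(D+K)/\eps$, this perturbation moves the position at time $s+1$ back by at least $D$. By \eqref{gain}, for large $x$,
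$$
\phi(\beta_0)-\phi(0)\ge\Prob\big(Y_{s+1}\le x,\ \norm{\eta_{s+1}}\le\lambda_0\big)\ge1/2 .
$$
So $\phi'(\beta)\ge c$ for some $\beta\in(0,\beta_0)$. Also $\phi'(2\beta)\le C$ by \eqref{k2}. Lemma~\ref{mono}(d) gives $\phi'(0)\ge c$. Summing over $s$, we obtain
\begin{equation}\label{cov}
-\E\big[\Theta^\infty\zeta(\ind_{[0,n]})\big]\ge cx .
\end{equation}
Since $\zeta(\ind_{[0,n]})$ is centered with standard deviation at most $Cx^{1-H}$, this proves the lower bound in (a).

Raising the drift at all times decreases $\Theta^\infty$ at least as much as raising it on $[0,n]$. So \eqref{cov}, applied to $g+\delta'$, shows that the nonincreasing function $\delta'\mapsto\E\Theta^\infty$ has derivative at most $-cx$ almost everywhere on $[0,\delta]$. This proves the lower bound in (b).

\emph{Freezing the starting times.} To prove (c), put
$$
\nu=H\kappa/4,\qquad N=\lfloor x^\nu\rfloor,\qquad L=x/N,\qquad\sigma_i=\tau_{iL},\qquad t_i=\E\sigma_i+x^{H+\nu}.
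$$
Since $H+2\nu<1$, part (a) shows that $0\le t_i-\sigma_i\le2x^{H+\nu}\le L$ for all $i<N$, outside a negligible event. Define
$$
V_i(t)=\int_t^\infty\ind\{Y_r(t,iL)<(i+1)L\}\,dr,\qquad D_i=V_i(\sigma_i)-V_i(t_i\vee\sigma_i).
$$
By \eqref{ballistic}, $\sigma_{i+1}-\sigma_i-V_i(\sigma_i)\prec1$. Hence
\begin{equation}\label{split}
\tau_x-\sum_{i<N}V_i(t_i)-\sum_{i<N}D_i\prec N .
\end{equation}

The variables $D_i$ have three properties. First, $D_i\prec L^H$. Indeed, let $s^-=\lfloor\sigma_i-S\rfloor$ and $s^+=\lceil\sigma_i+S\rceil$. By \eqref{ballistic} and the preservation of order,
$$
V_i(s^-)-S-1\le V_i(\sigma_i)\le V_i(s^+)+S+1 .
$$
By stationarity and the moment bounds already proved, the maximum of $|V_i(s)-\E V_i(0)|$ over integers $|s|\le3x$ is $\prec L^H$, and so is $V_i(t_i)-\E V_i(0)$.

Second, $e^{2\norm{\eta_{\sigma_i}}}\prec1$ by Lemma~\ref{past}. So \eqref{k3}, applied with $h=\eta_{\sigma_i}$ and $t=(t_i-\sigma_i)_+$, gives
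$$
\E[D_i\mid\F_{\sigma_i}]\prec x^{(H+\nu)(1-\kappa)}.
$$

Third, $D_i$ coincides outside a negligible event with an $\F_{\sigma_j}$-measurable variable whenever $j\ge i+6K$. Indeed, by \eqref{ballistic} both integrals in $D_i$ can be cut off after the duration $2L$, and $t_i+2L\le\sigma_i+3L\le\sigma_j$.

We expand the square of $\sum D_i$ and condition on $\F_{\sigma_j}$ in the terms with $j\ge i+6K$. For every $\alpha>0$,
$$
\E\Big(\sum_{i<N}D_i\Big)^2\le C_\alpha x^\alpha\big(NL^{2H}+N^2L^Hx^{(H+\nu)(1-\kappa)}\big)\le C_\alpha x^{2H+\alpha}\big(N^{1-2H}+x^{-\nu}\big).
$$
With \eqref{split}, this gives $\norm{\tau_x-\sum_{i<N}V_i(t_i)}_2\le Cx^{H-c}$.

\emph{Reduction to the first chaos.} Cut off $V_i(t_i)$ after the duration $2L$. It is then a functional of the increments of $B$ on the deterministic interval $[t_i,t_i+2L]$, with variance at most $CL^{2H}$. By \eqref{ballistic}, $t_{i+1}-t_i\ge cL$.

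Let $\rho_{ij}$ be the maximal correlation between the Gaussian spaces of the increments on the $i$th and $j$th intervals. Then $\rho_{ij}\le C(1+|i-j|)^{2H-2}$. To see this, rescale to $L=1$. For distant intervals, the covariance kernel $c|t-s|^{2H-2}$, multiplied by smooth cutoffs, has norm at most $C|i-j|^{2H-2}$ in the tensor square of the Sobolev space $W^{1,2}(\R)$. On the other hand,
$$
\Var\int\phi\,dB=c\int|\hat\phi(r)|^2|r|^{1-2H}dr\ge c\norm\phi^2_{W^{-1,2}} .
$$
The bound on $\rho_{ij}$ follows by duality.

For the chaoses of order $m$ over two Gaussian spaces, the maximal correlation is at most the $m$th power of that of the spaces \cite{Jan}. So the projection of $\sum_iV_i(t_i)$ on the chaoses of order at least $2$ has variance at most
$$
CL^{2H}N\sum_{j=1}^Nj^{4H-4}\le Cx^{2H}N^{-c},
$$
because $\max(1,4H-2)<2H$. This proves the first claim of (c). The second follows from it and from (a) by Chebyshev's inequality, since $G_x$ is Gaussian.
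\end{proof}

\begin{corollary}\label{position}
Let $\eps=1$, $g\in\G$, $g\le K-1$ and $Y_T^g=Y_T(0,0)$. For all $T>0$ and $\delta\in[0,1]$,
$$
\norm{Y^g_T-\E Y^g_T}_p\le C_pT^H,\qquad\E Y_T^{g+\delta}-\E Y_T^g\ge c\delta T-CT^H,\qquad\Var Y_T^g\ge cT^{2H}.
$$
\end{corollary}

\begin{proof}
For bounded $T$, the first two inequalities follow from \eqref{speed}, monotonicity and $T\le CT^H$. For large $T$, let $x$ be the least integer with $\E\tau^g_x\ge T$. By \eqref{ballistic}, $cT\le x\le CT$ and $\E\tau_x^g-T\le CT^H$. For each of the two drifts,
$$
Y_T-x=\bar g\,(T-\tau_x)+B_T-B_{\tau_x},
$$
where $\bar g\in[1,K]$ is random and $\norm{B_T-B_{\tau_x}}_p\le C_pT^H$. The first inequality now follows from Theorem~\ref{fluct}(a). The second follows from parts (a) and (b); for $\delta<x^{-1/2}$ it holds by monotonicity.

For the variance, note that adding $C_3T^{H-1}$ to the drift raises $\E Y_T$ by at least $T^H$ if $C_3$ is large enough. For large $T$ this follows from the second inequality and monotonicity, and for bounded $T$ from \eqref{speed}. The Cameron--Martin density of this shift has $L^2$ norm at most $C$. Hence $T^H\le C(\Var Y^g_T)^{1/2}$.
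\end{proof}

\section{Drift parameter estimation}\label{sec:est}

We return to equation \eqref{sde}, with non-random $X_0$ and with the integral understood pathwise \cite{Zah}. We assume that $H$, $X_0$, $a$ and $b$ are known, and that
\begin{enumerate}[(A)]
\item $a$ and $b$ are Lipschitz;
\item $M_1\le|a(x)|\le M_2$ and $M_1\le|b(x)|\le M_2$ for all $x\in\R$, where $0<M_1\le M_2<\infty$.
\end{enumerate}
Both conditions follow from those of \cite{MRSS}. In this section the constants depend only on $H$, $M_1$, $M_2$ and their subscripts.

Let $\Lambda(x)=\int_{X_0}^xdz/b(z)$ and $f=(a/b)\circ\Lambda^{-1}$. By the chain rule, equation \eqref{sde}, in the class of paths that are locally H\"older of order greater than $1/2$, is equivalent to
\begin{equation}\label{lamperti}
Y_t=\theta\int_0^tf(Y_s)\,ds+B_t,\qquad Y_t=\Lambda(X_t).
\end{equation}
The function $f$ is Lipschitz, has constant sign, and $|f|\ge M_1/M_2$. Hence
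$$
\mu_T(\theta)=\E^\theta\Lambda(X_T)
$$
is a continuous strictly monotone map of $\R$ onto $\R$. Define the estimator
$$
\hat\theta_T=\mu_T^{-1}\big(\Lambda(X_T)\big).
$$
It uses the single observation $X_T$.

\begin{theorem}\label{main}
Let $H\in(1/2,1)$, and assume {\rm(A)} and {\rm(B)}. For all $T>0$, $\theta\in\R$ and $p\ge1$,
\begin{equation}\label{rate}
\big(\E^\theta|\hat\theta_T-\theta|^p\big)^{1/p}\le C_pT^{H-1}.
\end{equation}
Moreover, $cT^{2H}\le\Var^\theta X_T\le CT^{2H}$. If $\theta\ne0$, the standardized passage time of $X$ to the level at distance $x$ from $X_0$, in the direction of the drift, is within $C_\theta x^{-c}$ of $N(0,1)$ in the Kolmogorov distance.
\end{theorem}

\begin{proof}
After multiplying the parameter by $\pm M_1/M_2$, we may assume that $1\le f\le K-1$, where $K=1+(M_2/M_1)^2$.

Let $\theta>0$ and $s=\theta^{-1/(1-H)}$. If $Y$ solves \eqref{lamperti} with parameter $\vartheta$, then $s^{-H}Y_{st}$ solves the equation with a standard fBm and the drift $(\vartheta/\theta)g$, where $g=f(s^H\,\cdot)$. For $\vartheta\in[\theta,2\theta]$ this drift is at least $g+\delta$ with $\delta=\vartheta/\theta-1$. The constants in Corollary~\ref{position} do not depend on the Lipschitz constant of $g$. Applying the corollary at time $T/s$ and scaling back, we obtain
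\begin{gather}
\norm{Y_T-\mu_T(\theta)}_p\le C_pT^H,\qquad\Var^\theta Y_T\ge cT^{2H},\label{conc}\\
\mu_T(\vartheta)-\mu_T(\theta)\ge c(\vartheta-\theta)T-CT^H,\label{sep}
\end{gather}
where \eqref{sep} holds for $0<\theta\le\vartheta\le2\theta$.

For $0\le\theta<\vartheta/2$, we have $\mu_T(\theta)\le\mu_T(\vartheta/2)$, so \eqref{sep} holds with $c/2$ in place of $c$. Negative parameters are covered by the reflection $Y\mapsto-Y$. For parameters of opposite signs we add the inequalities for $(\theta,0)$ and $(0,\vartheta)$. Thus \eqref{sep} holds for all $\theta\le\vartheta$. Similarly, \eqref{conc} holds for all $\theta$, the case $\theta=0$ being trivial.

Since $\mu_T(\hat\theta_T)=Y_T$, inequality \eqref{sep} gives
$$
cT\,|\hat\theta_T-\theta|\le|Y_T-\mu_T(\theta)|+CT^H .
$$
Now \eqref{rate} follows from \eqref{conc}. The map $\Lambda$ is bi-Lipschitz with constants determined by $M_1$ and $M_2$. So the variance bounds follow from \eqref{conc}, and the last statement follows from Theorem~\ref{fluct}(c) by the same scaling.
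\end{proof}

For comparison with \cite{MRSS}, we state the almost sure form of the bound.

\begin{corollary}
Under the assumptions of Theorem~\ref{main}, for every $\gamma>0$ there is a random variable $\xi$, with all moments bounded uniformly in $\theta$, such that
$$
|\hat\theta_{2^n}-\theta|\le\xi\,n^\gamma\,2^{-(1-H)n},\qquad n\ge1 .
$$
In particular, $\hat\theta_{2^n}$ is strongly consistent.
\end{corollary}

\begin{proof}
Let $\xi=\sup_nn^{-\gamma}2^{(1-H)n}|\hat\theta_{2^n}-\theta|$. By \eqref{rate}, $\E^\theta\xi^p\le C_p\sum_nn^{-\gamma p}$, which is finite for $p>1/\gamma$.
\end{proof}

The following standard two-point argument shows that no estimator has a better rate over the class (A), (B).

\begin{proposition}\label{lower}
Let $a=b$. Every estimator $\theta^*$ based on $(X_t)_{0\le t\le T}$ satisfies
$$
\sup_\theta\E^\theta|\theta^*-\theta|\ge cT^{H-1}.
$$
\end{proposition}

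\begin{proof}
Here $Y_t=\theta t+B_t$. Put $\theta_1=T^{H-1}$ and $E=\{\theta^*>\theta_1/2\}$. By \eqref{CM}, $\Prob^{\theta_1}(E)\le C\,\Prob^0(E)^{1/2}$. So either $\Prob^{\theta_1}(E)\le1/2$ or $\Prob^0(E)\ge c$. In each case one of the two risks is at least $c\theta_1$.
\end{proof}

\begin{remark}
The optimality proved here is a worst-case statement over the coefficients. It does not exclude faster rates for particular $a,b$ when more observations are available. Unlike the estimators of \cite{MRSS}, $\hat\theta_T$ is implicit: the function $\mu_T$ depends on $H$ and in general has to be computed numerically. Finally, our central limit theorem concerns passage times. We have not proved that $\hat\theta_T$ itself is asymptotically normal.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{ABP} Alonso-Martin, P.R., Boedihardjo, H., Papavasiliou, A.: Statistical inference for fractional diffusions. arXiv:2604.03722

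\bibitem{BHT} Blondel, O., Hil\'ario, M.R., Teixeira, A.: Random walks on dynamical random environments with nonuniform mixing. Ann. Probab. \textbf{48} (2020)

\bibitem{Hai} Hairer, M.: Ergodicity of stochastic differential equations driven by fractional Brownian motion. Ann. Probab. \textbf{33} (2005)

\bibitem{HR} Haress, E.M., Richard, A.: Estimation of several parameters in discretely-observed stochastic differential equations with additive fractional noise. arXiv:2306.16272

\bibitem{HNZ} Hu, Y., Nualart, D., Zhou, H.: Drift parameter estimation for nonlinear stochastic differential equations driven by fractional Brownian motion. arXiv:1803.01032

\bibitem{Jan} Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)

\bibitem{KLB} Kleptsyna, M.L., Le Breton, A.: Statistical analysis of the fractional Ornstein--Uhlenbeck type process. Stat. Inference Stoch. Process. \textbf{5} (2002)

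\bibitem{LNT} Liu, Y., Nualart, E., Tindel, S.: LAN property for stochastic differential equations with additive fractional noise and continuous time observation. arXiv:1509.00003

\bibitem{MVN} Mandelbrot, B.B., Van Ness, J.W.: Fractional Brownian motions, fractional noises and applications. SIAM Rev. \textbf{10} (1968)

\bibitem{MRSS} Mishura, Yu., Ral'chenko, K., Seleznev, O., Shevchenko, G.: Asymptotic properties of drift parameter estimator based on discrete observations of stochastic differential equation driven by fractional Brownian motion. arXiv:1309.6596

\bibitem{NT} Neuenkirch, A., Tindel, S.: A least square-type procedure for parameter estimation in stochastic differential equations with additive fractional noise. arXiv:1111.1816

\bibitem{PTV} Panloup, F., Tindel, S., Varvenne, M.: A general drift estimation procedure for stochastic differential equations with additive fractional noise. arXiv:1903.10769

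\bibitem{Sau} Saussereau, B.: Transportation inequalities for stochastic differential equations driven by a fractional Brownian motion. Bernoulli \textbf{18} (2012)

\bibitem{Taq} Taqqu, M.S.: Weak convergence to fractional Brownian motion and to the Rosenblatt process. Z. Wahrsch. Verw. Gebiete \textbf{31} (1975)

\bibitem{TV} Tudor, C.A., Viens, F.G.: Statistical aspects of the fractional stochastic calculus. Ann. Statist. \textbf{35} (2007)

\bibitem{Var} Varvenne, M.: Concentration inequalities for stochastic differential equations with additive fractional noise. Electron. J. Probab. \textbf{24} (2019)

\bibitem{VZ} Viens, F., Zhang, J.: A martingale approach for fractional Brownian motions and related path dependent PDEs. Ann. Appl. Probab. \textbf{29} (2019)

\bibitem{Weg} Wegner, F.: Bounds on the density of states in disordered systems. Z. Phys. B \textbf{44} (1981)

\bibitem{Zah} Z\"ahle, M.: Integration with respect to fractal functions and stochastic calculus. I. Probab. Theory Related Fields \textbf{111} (1998)

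\end{thebibliography}
\end{document}
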